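# Freezing the model early: tight exploration complexity bounds for RMAX with $N^\alpha$ samples per state-action pair

Claude

*Autonomous unpublished manuscript*

**Abstract**

RMAX estimates each state-action pair from $m$ samples and never revises the estimate. With $N$ states, its known guarantees need $m$ of order $N$, although logarithmically many samples suffice for planning. We determine what happens in between. Take two actions, a fixed discount factor and confidence, and a sufficiently small fixed accuracy. Then RMAX with $m=N^\alpha$ has sample complexity $N^{e(\alpha)}$ up to logarithmic factors, where
$$e(\alpha)=1+\alpha+\sum_{j\ge1}\max\{0,\,1-j\alpha\}.$$
Any positive power of $N$, with a suitable dependence on the other parameters, makes RMAX PAC-MDP, whereas $m=N^{o(1)}$ does not. The lower bound also covers MORMAX as specified by the pseudocode of Szita & Szepesvári (2010). That algorithm, whose sample complexity was claimed to be log-linear in $N$, is not PAC-MDP.

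---

A learner with a simulator can draw $O(\log N)$ successors of each state-action pair, solve the empirical model and obtain a good policy. The classical analysis of RMAX, which has to explore on its own, asks for about $N$ successors. Szita & Szepesvári (2010) proposed to close this gap with logarithmic batches, re-estimating a pair when its value has dropped. They remarked that their proof relies on a supply of fresh samples.

We ask how far small batches can be pushed without that supply. The danger is that the set of unexplored pairs depends on the samples already drawn. A pair may then seem to lead to unexplored territory only because its few recorded successors do.

We show that this effect can be nested about $\log N/\log m$ times, and no more. The $j$th level multiplies the number of exploratory steps by $N/m^j$. As a result, the exponent of RMAX equals 2 on the whole range $\sqrt N\le m\le N$, and it grows without bound as $m$ falls through smaller powers of $N$. The same examples defeat the re-estimation rule of MORMAX, because the misleading values never drop far enough to trigger it.

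## 1. Markov decision processes

We consider finite MDPs with state set $X$, $|X|=N$, with $K$ actions and discount factor $\gamma$. A pair $z=(x,a)$ has an unknown transition law $P_z$ and a known reward $R(z)\in[0,1-\gamma]$. Values therefore lie in $[0,1]$, and $V_{\max}=1$. We write $P_zg$ for the mean of $g$ under $P_z$. Logarithms are natural unless a base is shown.

Besides Hoeffding's inequality we use the Chernoff bounds for adapted sequences. If the variables $Y_i\in[0,1]$ have conditional means $\bar Y_i$ given the past, then for every $u>0$,
$$\mathbb P\Big(\sum Y_i\ge2u,\ \sum\bar Y_i\le u\Big)\le e^{-u/3},\qquad \mathbb P\Big(\sum Y_i\le\tfrac u2,\ \sum\bar Y_i\ge u\Big)\le e^{-u/8}.\tag{1}$$

### 1.1. Sample complexity

Let $V^{\mathcal A}_t$ be the expected discounted return of algorithm $\mathcal A$ from time $t$, given the history. Step $t$ is a *mistake* if $V^{\mathcal A}_t<V^*(x_t)-\epsilon$. The *sample complexity* (Kakade, 2003) is the least bound on the number of mistakes that holds with probability at least $1-\delta$, for every MDP of the given size and every start state. An algorithm is *PAC-MDP* if this is bounded by a polynomial in $N$, $K$, $1/\epsilon$, $1/(1-\gamma)$ and $\log(1/\delta)$.

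### 1.2. Earlier results

RMAX is due to Brafman & Tennenholtz (2002). With the other parameters fixed, Kakade (2003) and Strehl et al. (2009) prove the bound $\widetilde O(N^2K)$ for $m=\widetilde\Theta(N)$. Strehl et al. (2006a) record Kakade's question of whether this dependence on $N$ can be improved. With a simulator, $m=O(\log NK)$ is enough (Kearns & Singh, 1998; Agarwal et al., 2020).

Nearly linear sample complexity is attained by model-free methods (Strehl et al., 2006b; Zhang et al., 2021). Lower bounds that hold for all algorithms (Strehl et al., 2009; Lattimore & Hutter, 2012) are thus nearly linear too, and cannot detect the cost of freezing a model. The MORMAX bound serves as a benchmark in both Lattimore & Hutter (2012) and Zhang et al. (2021). We have found no published polynomial guarantee for RMAX with $m=o(N)$, and no published superpolynomial lower bound for batches that are large enough for accurate planning.

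Several of our tools are borrowed. Controlling overfitting by description length comes from sample compression (Littlestone & Warmuth, 1986) and adaptive data analysis (Dwork et al., 2015). Agarwal et al. (2020) remove statistical dependence by making one state absorbing, with a payoff from a grid, and we do the same with many pairs at once. Zhang et al. (2024) also pay for one large union bound with deviations summed over many pairs. The overlapping lists in Section 3.2 are a random superimposed code (Kautz & Singleton, 1964).

## 2. The algorithms and the results

Both algorithms belong to one family, $\mathcal A(m,\Delta)$. The tries of each pair are split into consecutive *batches* of size $m$. A pair is *known* once its first batch is complete.

- An unknown pair is modelled as a self-loop with reward $1-\gamma$, so its value is 1.
- When a pair becomes known, it receives its true reward and the empirical law $\widehat P_z$ of its first batch. This counts as its first *review*.
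- The agent acts greedily for the optimal values $\widehat Q,\widehat V$ of its model. Ties are broken by any rule, possibly random and history-dependent.
- At the end of a later batch, $z$ is reviewed if $\widehat Q(z)$ has dropped by more than $\Delta$ since its previous review. The new batch then replaces the old one, unless this would raise $\widehat Q(z)$.

RMAX is $\mathcal A(m,\infty)$. MORMAX (Szita & Szepesvári, 2010, Algorithm 1) is $\mathcal A(m,\Delta_0)$ with
$$\Delta_0=\frac{(1-\gamma)\epsilon}{15},\qquad m=\Big\lceil\frac{1800\gamma^2}{\epsilon^2(1-\gamma)^2}\log\frac{144\gamma N^2K^2}{\delta\epsilon(1-\gamma)}\Big\rceil.$$
Its pseudocode also requires that some other review has taken place in the meantime, which is automatic when the value has dropped. Our proofs work whether the reference value is recorded just before or just after a replacement.

For $m\ge2$ define
$$\Phi_k=mN\prod_{j=1}^k\frac N{m^j},\qquad \Phi=mN\prod_{j\ge1}\max\Big\{1,\frac N{m^j}\Big\}=\max_{k\ge0}\Phi_k.$$

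**Theorem 1** *Fix an integer $k\ge0$ and $\gamma\in(0,1)$. There are $\epsilon_0>0$ and $C\ge1$ with the following property. Let $0<\epsilon\le\epsilon_0$, $N\ge C$, $m\ge C\log N$ and $m^k\le N/\log^{10}N$. Then there are an MDP with $N$ states and two actions, and a start state, on which $\mathcal A(m,\Delta)$ makes at least $\Phi_k/(\log N)^{2k+8}$ mistakes with probability at least $1-10/N$. This holds for every $\Delta\in[\Delta_0,\infty]$ and every tie-breaking rule.*

**Theorem 2** *Let $k\ge0$ be an integer, $\epsilon,\delta\in(0,1)$ and $\gamma\in[0,1)$. Put*
$$H=\max\Big\{2,\frac1{1-\gamma}\Big\},\quad \frac1\eta=\Big\lceil\frac{(10H)^{k+1}}\epsilon\Big\rceil,\quad \lambda=\log\frac{4NK}{\eta\delta},\quad B=\frac{8\lambda}{\eta^3}.$$
*If $m\ge BN^{1/(k+1)}$, then RMAX, with any tie-breaking rule, has sample complexity at most $B^{(k+2)^2}K\Phi$.*

**Corollary 3**

*(a) Fix $\alpha>0$, $\gamma,\delta\in(0,1)$, $K=2$, and an $\epsilon$ that is small enough in terms of $\alpha$ and $\gamma$. RMAX with $m=\lceil N^\alpha\rceil$ has sample complexity $\widetilde\Theta(N^{e(\alpha)})$.*

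*(b) For each fixed $k$, RMAX with $m=\lceil BN^{1/(k+1)}\rceil$ is PAC-MDP.*

*(c) If $m=N^{o(1)}$ whenever the other parameters are fixed, then RMAX is not PAC-MDP.*

*(d) MORMAX is not PAC-MDP. For every $k$ and $\gamma,\delta\in(0,1)$ there is a fixed $\epsilon$ at which its sample complexity with two actions is $\widetilde\Omega(N^{k+1})$.*

For example, $e(\alpha)=2$ on $[1/2,1]$, $e(1/3)=7/3$, and $e(1/k)=(k+1)/2+1/k$.

**Plain states.** Call a two-action state *plain* if both of its rewards are below $1-\gamma$. Its known actions have value below 1, so its first $2m$ visits try each action exactly $m$ times.

*Proof of Corollary 3.* For (a), use Theorem 1 with the largest $k$ such that $k\alpha<1$, and Theorem 2 with any $k$ such that $(k+1)\alpha>1$. Part (b) follows from Theorem 2 and $\Phi\le mN^{k+1}$. For small fixed $\epsilon$, the batch size of MORMAX lies between $C\log N$ and $O(\log N)$, so Theorem 1 gives (d).

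For (c), fix any $k$ and a small $\epsilon$. If $m\ge C\log N$, Theorem 1 gives $N^{k+1-o(1)}$ mistakes. Otherwise put $\beta=1/(4C)$. Take a prize state with reward $(1-\gamma)/2$ and a neutral state with reward 0, both leading to a uniformly chosen one of $N-2$ decision states. At a decision state, one action pays $\gamma\beta(1-\gamma)/4$ and leads to the neutral state. The other pays 0 and leads to the prize with probability $\beta$, and otherwise to the neutral state.

The second action is better by $\gamma\beta(1-\gamma)/4>\epsilon$. Its first batch misses the prize with probability $(1-\beta)^m\ge N^{-1/2}$, independently across states. With probability tending to one this happens somewhere, and RMAX then makes infinitely many mistakes. ∎

## 3. Bounding sample complexity from below

For $k=0$, take a cycle of $N$ states in which both actions move on, with rewards $(1-\gamma)/2$ and 0. The first $2mN$ steps contain exactly $mN$ plays of the bad action. By (1), except with probability $e^{-mN/12}$, fewer than half of these occur at steps where the bad action had conditional probability at most $1/8$. The others are mistakes if $\epsilon\le(1-\gamma)/16$.

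From now on $k\ge1$. Our MDP contains a layered graph. The agent is first led to sample a root, then the root's sampled successors, and so on. Next it is led to exhaust the leaves outside this tree of samples. Its model now says that unknown leaves are easy to reach from the root, although a real trajectory almost always falls off the tree. This schedule has to be enforced by a fixed MDP, so we begin by building control components out of the agent's own knowledge.

We choose $C$ large in terms of $k$ and $\gamma$. Each probability estimate refers to the process stopped at the first failure. "With high probability" (w.h.p.) means with failure probability at most $N^{-3}$, and it is used for $O(N)$ events in total.

### 3.1. Definitions

The start state is called *home*. Let $p=\min\{(1-\gamma)\epsilon,N^{-3}\}$.

**Waiting actions.** A waiting action of *level* $\rho\in[0,1]$ with *exit* $d$ has reward $(1-\gamma)\rho$. It moves to $d$ with probability $p$ and otherwise stays in place. It is a failure if some waiting action exits during its first $2m$ tries. This has probability at most $4Nmp\le4/N$.

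**Lemma 4** *Barring this failure, every known waiting action is always modelled as a pure self-loop. Consider a state with a waiting action of level $\rho$ and another action that always leaves the state. The agent leaves by the other action if its value exceeds $\rho$, and by the waiting action if its value is below $\rho$.*

*Proof.* While the model of a known waiting pair $z=(x,a)$ is a pure loop, $\widehat Q(z)=(1-\gamma)\rho+\gamma\widehat V(x)\ge\rho$, with equality whenever $z$ is greedy. The first two batches are pure. At the end of each batch after the first, $z$ has just been played, so its value is $\rho$. If the second batch triggers a review, the reference value becomes $\rho$ and no review follows. If it does not, no later batch does either.

When the other action has value above $\rho$, the waiting action is played only while it is unknown, and it does not exit then. When the other action has value below $\rho$, that action is never greedy. ∎

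**Relays.** A *$\rho$-relay*, for $\rho\in\{0,1\}$, has two waiting actions of level $\rho$ with the same exit. A 1-relay always has $\widehat V=1$. A 0-relay is plain, so it has $\widehat V=0$ from its first departure onward. The *sink* is a 0-relay that exits to home.

**Counters and fillers.** These states have a *jump*, which moves to a target with reward 0, and a waiting action.

- A *counter* has level $(1+\gamma)/2$. Its jump has value 1 while unknown and at most $\gamma$ afterwards. So it sends its first $m$ arrivals to the target and all later ones to the exit.
- A *filler* has level $(\gamma+\gamma^2)/2$, and both rewards of its target are 0. The jump has value at least $\gamma$ while it, or an action of the target, is unknown. Afterwards its value is at most $\gamma^2$. So if the target has had at most $m$ visits and receives none from elsewhere, the filler brings it to exactly $2m$ visits. Later arrivals go to the exit.

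**Latches.** A latch records whether it has been entered. It has $\ell=\lceil3\log_2N\rceil$ *rungs* $b_1,\dots,b_\ell$ and a *flag*, all with zero rewards, together with a 0-relay and two counters $c_1,c_2$.

- One action of each rung leads to the sink. The other, *climb*, leads from $b_i$ to $b_{i+1}$ or to the sink with equal probability. From $b_\ell$ it leads to the flag surely.
- Both actions of the flag lead to the 0-relay, which exits to $c_1$.
- Counter $c_1$ has target home and exit $c_2$. Counter $c_2$ has the flag as its target and exits to home.

The latch is *armed* by running fillers for $b_1,\dots,b_\ell$ in this order. Inductively, each rung has at most $m$ visits before its filler starts, and exactly $2m$ after it ends. The flag and $c_1$ therefore receive exactly $m$ arrivals each. The latch is now *clear*: its flag has an unknown action and value 1.

The next arrival at $c_1$ passes $m$ times through $c_2$ and the flag before going home. From then on the latch is *set*: both actions of the flag are known, and the flag and all rungs have value 0.

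**Gates.** The gate of a latch has two destinations, $d_{\rm set}$ and $d_{\rm clear}$. One action waits at level $(\gamma/m)^{\ell+2}$ with exit $d_{\rm set}$. The other, *test*, has reward 0. With equal probability it leads to $b_1$ or to a 0-relay that exits to $d_{\rm clear}$. Each gate will receive exactly $5m$ arrivals, all after arming.

It is a failure if some test climbs all the way to the flag. This has probability at most $5mN2^{-\ell}\le5/N$. Each test or climb action completes at most six batches, and w.h.p. each of them contains an upward move.

**Lemma 5** *Suppose that a clear latch is not entered at $c_1$ from outside while its gate is being served. Barring the failures above, the following hold w.h.p.*

*(i) If the latch is set, exactly $4m$ arrivals leave by the waiting action to $d_{\rm set}$, and at most $m$ pass through the relay to $d_{\rm clear}$.*

*(ii) If it is clear, it stays clear, no arrival leaves by the waiting action, and at least $2m$ pass through the relay to $d_{\rm clear}$.*

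*All other arrivals go home through the sink.*

*Proof.* In case (i), the test has value 1 for its first $m$ tries and 0 afterwards. In case (ii), its value is always at least $(\gamma/m)^{\ell+1}$, so it is played $5m$ times. Apply Lemma 4 and, in case (ii), Hoeffding's inequality. ∎

### 3.2. The example

**Constants.** Put $\zeta=\Delta_0/(2k+3)$, $\kappa_0=\epsilon$ and $\beta_0=1$. Define
$$\kappa_{j+1}=\frac{8\kappa_j}{\gamma\beta_j}\quad(0\le j\le k+1),\qquad \beta_{j+1}=\frac{\zeta}{2\beta_j\kappa_{j+1}}=\frac{\gamma\zeta}{16\kappa_j}\quad(0\le j\le k).\tag{2}$$
The numbers $\beta_j\in(0,1]$ and $\kappa_j/\epsilon$ depend only on $k$ and $\gamma$. Since $\kappa_k\ge8\epsilon$, we have $\beta_{k+1}\le1/(600k)$. Choose $\epsilon_0$ so that all $\kappa_j\le1-\gamma$.

Let $L=\log N$, $n=\lfloor N/L^2\rfloor$, $s_j=(8m)^j$ and $r=n/(s_kL^3)$. The assumption on $m$ gives $r\ge L^4$.

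**Layers.** Layer $X_0$ consists of the *root*. Layers $X_1,\dots,X_{k+1}$ have $n$ states each, and every $y\in X_{k+1}$ has its own *leaf*. Fix a bipartite graph between $X_k$ and $X_{k+1}$ in which

- all degrees lie in $[r/2,2r]$, and
- any two states of $X_k$ have at most $r/L^2$ common neighbours.

By (1) and a union bound, a random graph with edge probability $r/n$ has these properties with positive probability. Let $\Lambda_y$ be the list of neighbours of $y\in X_k$.

The *cost* of a pair is $1-\gamma-R(z)$. Every $y\in X_j$ has a latch, a gate, and a 1-relay that exits to $c_1$ of this latch. Its actions are as follows.

- *Stop* costs $\kappa_j$ and leads to the 1-relay of $y$.
- *Go* costs $\zeta$. It *descends* with probability $\beta_j$, and otherwise leads to the 1-relay of $y$.

A descent lands uniformly in $X_{j+1}$ if $j<k$, uniformly in $\Lambda_y$ if $j=k$, and on the leaf of $y$ if $j=k+1$. Both actions of a leaf cost $\kappa_{k+2}$ and lead to a 1-relay that exits to home. Layer states and leaves are plain.

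**The schedule.** Home is the first state of a chain of fillers and counters, each exiting to the next. The last one exits to the root. In each *round*, from home back to home, the agent passes the exhausted instructions and is dispatched by the first live one. The chain carries out five phases.

1. Arm all latches.
2. Send $2m$ rounds to the root. Then, for $j=1,\dots,k$ and each $y\in X_j$, send $5m$ rounds to the gate of $y$. Here $d_{\rm set}=y$ and $d_{\rm clear}$ is home.
3. For each $y\in X_{k+1}$, send $5m$ rounds to the gate of $y$. Here $d_{\rm set}$ is home and $d_{\rm clear}$ is the leaf of $y$.
4. For $j=k+1,k,\dots,1$ and each $y\in X_j$, send $2m$ rounds to $y$.
5. Send all further rounds to the root.

The root's gate is never used, and both its destinations are home. The construction has $O(kn\ell)\le N$ states, and we pad it with unreachable ones.

### 3.3. What the agent believes

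Call the root *marked*, and also every layer state whose latch is set by the end of Phase 2. A clear latch in $X_j$ can become set during Phase 2 only after a descent into $X_j$. All such descents precede the gates of $X_j$, and Phase 3 visits no layer state. Lemma 5 therefore applies, with three consequences:

- Every marked state of $X_0,\dots,X_k$ has both actions known by the end of Phase 2.
- Phase 3 visits the leaf of each unmarked state at least $2m$ times.
- Phase 3 visits the leaf of each marked state at most $m$ times.

We call $1-\widehat Q$ and $1-\widehat V$ *estimated losses*. Unknown pairs and 1-relays have estimated loss 0. For a known pair it equals the cost plus $\gamma\widehat P_z(1-\widehat V)$. Because of the stop action, a state of $X_j$ never has estimated loss above $\kappa_j$.

**The tree of samples is small.** Let $S_j\subseteq X_j$ be the set of states visited in Phase 2. It contains the marked states of $X_j$. By induction on $j\le k$, Phase 2 has at most $4m(s_0+\dots+s_{j-1})\le s_j$ descents into $X_j$. Hence $|S_j|\le s_j\le n/2$.

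Let $\xi_1,\xi_2,\dots$ be the landing states in $X_k$ during Phase 2. There are at most $s_k$ of them, each is uniform given the past, and together they form $S_k$. We claim that w.h.p.
$$|\Lambda_y\cap S_{k+1}|\le|\Lambda_y|/2\quad\text{for }y\in X_k\setminus S_k,\tag{3}$$
$$|\{y\in S_k:y'\in\Lambda_y\}|\le L^2\quad\text{for }y'\in X_{k+1}.\tag{4}$$
For (3), fix $y$. The variables $\mathbb I\{\xi_i\ne y\}\,|\Lambda_y\cap\Lambda_{\xi_i}|\,L^2/r$ lie in $[0,1]$, and their conditional means sum to at most $4s_krL^2/n=4/L$. By (1) with $u=L^2/8$, their sum is below $L^2/4$. As $S_{k+1}\subseteq\bigcup_i\Lambda_{\xi_i}$, it covers fewer than $r/4$ elements of $\Lambda_y$ if $y\notin S_k$.

For (4), the conditional means of $\mathbb I\{y'\in\Lambda_{\xi_i}\}$ sum to at most $2s_kr/n\le1$. Apply (1) with $u=L^2/2$.

**Off the tree, the agent stops.** Call the states of $X_j\setminus S_j$ *cold*, as well as the leaves of cold states. Cold leaves have estimated loss $\kappa_{k+2}$ after Phase 3. We show by downward induction on $j$ that, after its turn in Phase 4, a cold $y\in X_j$ always plays stop and has estimated loss $\kappa_j$.

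The state $y$ is unvisited before its turn, during which each action is tried $m$ times. By the bounds on $S_{j+1}$, each go lands on a cold state or cold leaf with probability at least $\beta_j/2$. By (1), w.h.p. at least $\beta_jm/4$ of the samples do so. The estimated loss of go is then at least $\gamma\beta_j\kappa_{j+1}/4=2\kappa_j$. So go is never played again, and its model never changes.

**Marked leaves survive the first four phases.** In Phases 2 and 4 together, at most $6m$ rounds are dispatched to any one layer state. We apply (1) three times to these two phases.

- There are at most $6kmn$ descents into $X_k$, so w.h.p. each state of $X_k$ is visited at most $18km$ times.
- A state of $X_{k+1}$ has at most $2r$ neighbours, each leading to it with probability at most $2/r$. Taking $u=72km$, w.h.p. it is visited at most $150km$ times.
- As $150km\beta_{k+1}\le m/4$, w.h.p. its leaf is visited fewer than $m/2$ times.

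Including Phase 3, the leaf of a marked state has fewer than $3m/2$ visits when Phase 5 begins.

**They survive much longer.** In Phase 5, a round can reach the leaf of $y'$ only by passing through $S_1,\dots,S_k$ and then $y'$. By (4), given the history on arrival at the root, this has probability at most
$$q=\Big(\prod_{j=1}^{k-1}\frac{s_j}n\Big)\frac{L^2}n\cdot\frac2r=\frac{2L^5}n\prod_{j=1}^k\frac{s_j}n.$$
Let $M=\lfloor m/(5q)\rfloor$. By (1), w.h.p. each leaf gets fewer than $2m/5$ visits in the first $M$ rounds of Phase 5. Until these rounds end, every leaf of a marked state thus has an unknown action and estimated loss 0.

**On the tree, nothing is re-estimated.** Let $y\in X_j$ be marked, with $j\le k$. The first batch of its go action lies in Phase 2. A sample in that batch can be an unmarked state of $X_{j+1}$ only if the next step descends too, since otherwise that state's latch gets set. Two consecutive descents have conditional probability at most $\beta_j\beta_{j+1}$. By (1), applied to every layer state, w.h.p. the first batch puts mass at most $2\beta_j\beta_{j+1}$ on unmarked states of $X_{j+1}$.

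Consider any time before the $M$ rounds end. Suppose that each of these go actions is still unknown or still carries its first batch. At a marked state of $X_{k+1}$, go has estimated loss at most $\zeta$. By (2), moving up one layer adds at most $\zeta+2\beta_j\beta_{j+1}\kappa_{j+1}=2\zeta$. Therefore
$$1-\widehat Q(y,\mathrm{go})\le(2k+3)\zeta=\Delta_0\quad\text{for every marked }y.\tag{5}$$
No such value has dropped by more than $\Delta$, so none of these pairs gets a second review. By induction on time, (5) holds until the $M$ rounds end.

### 3.4. The number of non-optimal steps

At the root, stop is known in Phase 5 and has estimated loss $\epsilon>\Delta_0$. By (5), go is the unique greedy action there in each of the $M$ rounds.

Now consider the true losses. At a leaf, $1-V^*\ge\kappa_{k+2}$. By downward induction, $1-V^*\ge\min\{\kappa_j,\gamma\beta_j\kappa_{j+1}\}=\kappa_j$ on $X_j$. Hence
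$$Q^*(\mathrm{root},\mathrm{go})\le1-8\epsilon,\qquad Q^*(\mathrm{root},\mathrm{stop})\ge1-\epsilon-\frac p{1-\gamma}\ge1-2\epsilon.$$
Each of the $M$ rounds therefore contains a mistake. Substituting $n$ and $s_j$ into $q$ gives $M\ge\Phi_k/L^{2k+8}$ for $N\ge C$. The total failure probability is at most $9/N+O(N^{-2})\le10/N$. This proves Theorem 1. ∎

## 4. Bounding sample complexity from above

Misleading one pair takes about $m$ bits of information about its samples. Where unknown pairs are hard to reach, this information must be carried by the values of other misled pairs. So the number of misled pairs should shrink by a factor of about $m$ at each level of nesting. We now make this precise.

### 4.1. Definitions

Draw the first $m$ successors of every pair in advance. Then $\widehat P_z$ is defined even if $z$ never becomes known, and these laws are independent across pairs.

Let $\Gamma=\{0,\eta,\dots,1\}$, $\mu=m\eta^2/(2\lambda)$ and $b=\mu/4=m/(\eta B)$. The assumption on $m$ gives $\mu\ge1/\eta$ and $b^{k+1}\ge N$. A function $g:X\to[0,1]$ *fools* $z$ if $|(\widehat P_z-P_z)g|>\eta$.

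**Lists.** A *list* $\sigma$ is a sequence of distinct pairs, each with a payoff in $\Gamma$. Let $g_\sigma$ be the optimal value function of the true MDP, modified so that playing a listed pair ends the process with its payoff. For a given $\sigma$, this function does not depend on the samples. The empty list gives $V^*$.

**Light states.** For a nonempty set $F$ of pairs, let $\nu_F$ be the average of $P_z$ over $z\in F$. Put $I_F=\{x:\nu_F(x)<\eta/N\}$.

### 4.2. The counting lemma

We use four families of objects. Each object has a size and some test functions.

| Object | Size | Tests |
|---|---|---|
| a function $g\in\Gamma^X$ | $N$ | $g$ |
| a list $\sigma$ | its length plus 1 | $g_{\sigma'}$ for every prefix $\sigma'$ |
| a nonempty set of states | its cardinality | its indicator |
| a nonempty set $F$ of pairs | its cardinality | the indicator of $I_F$ |

**Lemma 6** *With probability at least $1-\delta/2$, for every $f$ and every object of size $f$, fewer than $f/\mu$ pairs are fooled by one of its tests.*

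*Proof.* Let $W=4NK/\eta$, so that $e^\lambda=W/\delta$. Each family has at most $W^f$ objects of size $f$, and each object has at most $W$ tests. For a fixed object, pairs are fooled independently, each with probability at most $2We^{-2m\eta^2}$ by Hoeffding's inequality. Since $W^2\le e^{m\eta^2}$, the probability that at least $d=\lceil f/\mu\rceil$ pairs are fooled is at most
$$\big(2NKWe^{-2m\eta^2}\big)^d\le e^{-m\eta^2d}\le e^{-2\lambda f}.$$
The union bound gives $4\sum_{f\ge1}(\delta/W)^f\le\delta/2$. ∎

### 4.3. The number of overrated pairs

Assume the event of Lemma 6. Fix any set of unknown pairs, and let $\widehat Q,\widehat V$ be the resulting values. With $\bar\gamma=\max\{\gamma,1/2\}$, let $w$ be the unique solution of
$$w(z)=\begin{cases}1,&z\text{ unknown},\\ \bar\gamma P_zw,&z\text{ known},\end{cases}\qquad w(x)=\min_{a\text{ greedy at }x}w(x,a).$$
It measures the true chance that greedy play soon reaches an unknown pair.

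For $0<\tau<1$, let $\mathsf S(f,\theta,\tau)$ be the statement that fewer than $f$ pairs satisfy both $w(z)\le\tau$ and $(\widehat P_z-P_z)\widehat V>\theta$.

**Lemma 7** *Let $f\ge1$, $\theta\ge\eta$ and $q=\eta^2\min\{1,f/N\}$. Then $\mathsf S(f,\theta,\tau)$ implies $\mathsf S(f/b,\,10H\theta,\,\eta q\tau/2)$.*

*Proof.* We proceed in four steps.

**A short list.** List the $f_0<f$ exceptional pairs of $\mathsf S(f,\theta,\tau)$, with payoffs $\widehat Q(z)$ rounded down to $\Gamma$. While $g_\sigma$ fools an unlisted pair, append that pair with its rounded value.

Appending $f_0+1$ pairs would produce an object of size $2f_0+2$ whose tests fool $f_0+1$ pairs, contrary to Lemma 6. So the process stops at length at most $2f_0$. The final function $g=g_\sigma$ fools no unlisted pair, and it fools fewer than $3f/\mu$ pairs in all.

**The list approximates $\widehat V$.** Let $G$ be the action-value function belonging to $g$, and put $D=\widehat V-g$. We claim that
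$$-H\eta\le D(x)\le H\theta+w(x)/\tau\quad\text{for all }x.\tag{6}$$
If $z$ is listed or unknown, then $G(z)\le\widehat Q(z)$. Otherwise
$$G(z)-\widehat Q(z)=\gamma(P_z-\widehat P_z)g-\gamma\widehat P_zD\le\eta+\gamma\max(-D).$$
This gives the left inequality.

For the right one, let $x$ maximize $D-w/\tau$, with maximum $E$. Take a greedy pair $z$ at $x$ with $w(z)=w(x)$, so that $D(x)\le\widehat Q(z)-G(z)$. If $w(z)>\tau$, then $E\le0$. If $z$ is listed, then $E\le\eta$. Otherwise $z$ is known and not exceptional, and
$$D(x)\le\gamma(\widehat P_z-P_z)\widehat V+\gamma P_zD\le\theta+\gamma E+w(x)/\tau.$$
In every case $E\le H\theta$.

**Few pairs overweight a rare set.** Let $Y=\{x:w(x)>\eta\tau\}$. Let $F$ consist of the pairs with $P_z(Y)\le q$ and $\widehat P_z(Y)>6\eta$. We claim that $|F|\le f/\mu$.

Suppose not. As $\nu_F(Y)\le q$, the set $Y\setminus I_F$ has at most $qN/\eta\le\eta f$ states. By Lemma 6, its indicator fools at most an $\eta$ fraction of $F$. The indicator of $I_F$ fools at most a fraction $1/\mu\le\eta$ of $F$. Both sets have $\nu_F$-mass at most $\eta$, so each has average empirical mass at most $3\eta$ over $F$. They cover $Y$, which contradicts the definition of $F$.

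**Conclusion.** If $w(z)\le\eta q\tau/2$, then $z$ is known, and $P_z(Y)\le q$ by Markov's inequality. Fewer than $4f/\mu=f/b$ pairs lie in $F$ or are fooled by $g$. For every other such $z$, (6) and $D\le1$ give
$$(\widehat P_z-P_z)\widehat V=(\widehat P_z-P_z)g+\widehat P_zD-P_zD\le\eta+(H\theta+7\eta)+H\eta\le10H\theta.\qquad∎$$

**Iteration.** Round $\widehat V$ down to $\Gamma$ and apply Lemma 6. Since $N/\mu\le b^k$, this gives $\mathsf S(b^k,2\eta,1/2)$. After $k$ applications of Lemma 7, fewer than one exception remains. Thus
$$w(z)\le\tau_*\ \Longrightarrow\ (\widehat P_z-P_z)\widehat V\le\theta_*,\tag{7}$$
where
$$\theta_*=2\eta(10H)^k,\qquad \tau_*=\frac12\prod_{j=1}^k\Big(\frac{\eta^3}2\min\Big\{1,\frac{b^j}N\Big\}\Big).$$

**Optimism.** The empty list has size 1, so $V^*$ fools no pair. The argument for the left side of (6) then gives
$$\widehat V\ge V^*-H\eta.\tag{8}$$

### 4.4. Near-optimality

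What remains is the explore-or-exploit argument of Kearns & Singh (2002) and Kakade (2003). Fix a history up to time $t$ whose model satisfies (7) and (8). These conditions involve only known pairs. On the event of Lemma 6 they hold at all times.

Let $z_i$ be the pair played at time $t+i$. Let $T$ be the first $i$ for which $z_i$ is unknown, and let $T'\le T$ be the first $i$ with $w(z_i)>\tau_*$. Either may be infinite. The model is unchanged until $z_T$ has been played. Put $e_t=\mathbb E[\bar\gamma^T]$, with all expectations conditional on the history.

Since the agent is greedy, $\bar\gamma^iw(z_i)$ stopped at $T$ is a bounded submartingale with limit $\bar\gamma^T$. Hence $e_t\ge\tau_*\mathbb E[\gamma^{T'}]$. For $i<T'$, (7) gives
$$\widehat V(x_{t+i})\le R(z_i)+\gamma P_{z_i}\widehat V+\theta_*.$$
Summing with discounting and using (8), we obtain
$$V^*(x_t)-V_t^{\mathcal A}\le H\eta+H\theta_*+e_t/\tau_*\le0.3\,\epsilon+e_t/\tau_*.$$
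Every mistake therefore has $e_t>a$, where $a=\epsilon\tau_*/2$.

**Counting.** Let $J=\lceil H\log(2/a)\rceil$. If $e_t>a$, an unknown pair is played within $J$ steps with conditional probability at least $a/2$. Select such times greedily, at least $J$ apart. Unknown pairs are played at most $mNK$ times in total. By (1) with $u=2mNK$, fewer than $4mNK/a$ times are selected, except with probability $e^{-mNK/4}\le\delta/2$.

So with probability at least $1-\delta$ there are at most $8JmNK/(\epsilon\tau_*)$ mistakes. From $\eta^3/2\ge1/B$ and $b\ge m/B\ge1$ we get
$$mN/\tau_*\le2B^{k(k+3)/2}\Phi,\qquad 1/\tau_*\le2(BN)^k.$$
The second inequality implies $16J/\epsilon\le B^2$. The number of mistakes is thus at most $B^{k(k+3)/2+2}K\Phi$, which proves Theorem 2. ∎

## 5. Discussion

For RMAX, a batch size of order $N$ is more than is needed: about $\sqrt N$ samples give the same exponent. Smaller powers of $N$ keep the algorithm polynomial but raise its degree.

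The example also locates a gap in the analysis of MORMAX. In Section 3.3 of Szita & Szepesvári (2010), a pair that passes two checks without an update is declared accurate. That step identifies the empirical law of the newest batch with the law stored in the model. The two can differ when no update is made, and the check in Algorithm 1 consults only the stored model. Our root passes check after check while its fresh samples are discarded unread.

Our lower bound does not apply to a variant that evaluates its check on the new batch, or to algorithms that keep refining their estimates. It therefore does not exclude log-linear model-based learning. It shows that waiting for a pair's own value to drop is not enough.

We have not optimized the dependence on $\epsilon$ and $\gamma$. Our $\epsilon_0$ decreases doubly exponentially in $k$, and each degree in Corollary 3(d) uses its own accuracy. We do not know whether a single fixed accuracy and discount factor already force MORMAX to be superpolynomial in $N$.
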